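# Removing Loss Barriers in Orthogonal Convolutions with Auxiliary Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal convolutions form a disconnected space, which is an obstacle for gradient-based training. Li et al. [1] addressed this by showing that their connected parameterization, BCOP, represents with $2n$ channels every BCOP convolution on $n$ channels. A descent method, however, needs paths along which the loss stays low. We ask how many channels it takes for every convex loss of the $n$-channel kernel to have connected sublevel sets. Doubling is not enough: already in 1-D, least squares can have exponentially many suboptimal valleys. We prove that the exact answer is $2n+1$ in 1-D for every kernel size, $3n+1$ for $2\times2$ BCOP, and $n(K+1)+1$ for $K\times K$ kernels whose factors are grouped by direction. At these widths, with rank-$n$ projectors, an arbitrarily small penalty makes every second-order critical point a global minimizer. Without the penalty, non-global local minima survive in 1-D up to width about $nK$. When horizontal and vertical factors alternate, no fixed multiple of $n$ suffices for all $K$.

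## 1 Introduction

Orthogonal layers give a network a provable Lipschitz bound without shrinking its gradients [2]. Li et al. [1] brought this idea to convolutions with the Block Convolution Orthogonal Parameterization (BCOP), which builds a kernel from an orthogonal matrix and a sequence of projectors [3, 4]. They found that orthogonal kernels fall into many connected components, and that doubling the channels embeds all BCOP kernels in a single component. Later accounts repeat this remedy [6, 7].

The doubling theorem provides a path between any two kernels, but it does not control the loss along that path. If every path from the current parameters to a minimizer goes uphill, a descent method is as confined as it was before. We therefore ask: **how many auxiliary channels remove all loss barriers created by the parameterization?** Convex losses isolate this question, because they have no barriers of their own.

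With $n$ visible channels and $N$ channels in total, our answers are as follows.

| Kernel | Every convex loss has connected sublevel sets |
|---|---|
| 1-D, any size | if and only if $N\ge 2n+1$ |
| $2\times2$ BCOP | if and only if $N\ge 3n+1$ |
| $K_1\times K_2$, separable order | if and only if $N\ge n(\min(K_1,K_2)+1)+1$ |
| $K\times K$, alternating order | only if $N>n\sqrt{2K}$, and if $N>2nK^2$ |

In 1-D, the last channel adds no expressive power. With $2n$ channels every 1-Lipschitz kernel is already represented, yet there can be exponentially many suboptimal valleys. One more channel removes all of them, however long the kernel is.

Our main tool is a deformation of the auxiliary channels that leaves the visible kernel fixed. It decreases a log-determinant penalty unless the auxiliary signal occupies only $n$ dimensions. At a critical point one channel is therefore idle, and perturbing that channel certifies optimality.

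## 2 Background

### 2.1 Kernels as Matrix Polynomials

We write a 1-D kernel with real taps $F_0,\dots,F_m$ as $F(z)=\sum_k F_kz^k$, and a 2-D kernel as $F(w,z)$. Composition of convolutions is multiplication of polynomials. We use the inner product $\langle A,B\rangle=\sum_k\operatorname{Tr}A_k^TB_k$.

Put $F^*(z)=F(1/z)^T$, which on the unit circle is the conjugate transpose. A kernel is *1-Lipschitz* if $F^*F\preceq I$ on the circle, and *isometric* if $F^*F=I$.

We use the matrix Fejér–Riesz theorem [8]: if $S=\sum_{|k|\le m}S_kz^k$ has real $n\times n$ coefficients and is positive semidefinite on the circle, then $S=G^*G$ for a real $n\times n$ polynomial $G$ of degree at most $m$. (The normalized outer factor of $S+\delta I$ is unique, hence real, and one lets $\delta\to0$.)

### 2.2 BCOP with Auxiliary Channels

Let $\mathbb P(N,\rho)$ be the set of symmetric $N\times N$ projectors of rank $\rho$, and let $D_P(z)=P+z(I-P)$. BCOP multiplies such factors in *alternating order*:
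$$W=H\prod_{i=1}^{K-1}D_{P_i}(w)D_{Q_i}(z).\tag{1}$$
The *separable order*, used by Su et al. [5], groups them by direction:
$$W=H\prod_{i=1}^{K_1-1}D_{P_i}(w)\prod_{j=1}^{K_2-1}D_{Q_j}(z).\tag{2}$$
Equation 2 is the 1-D construction when $K_1=1$, and it coincides with Equation 1 for $2\times2$ kernels. By transposition we may assume $K_1\le K_2$.

The parameter $\theta\in\Theta$ consists of $H\in SO(N)$ and the projectors, all in $\mathbb P(N,\rho)$. Thus $\Theta$ is a compact connected manifold. As in [1], we take $\rho=\lfloor N/2\rfloor$ unless stated otherwise. Throughout, $N\ge\max(n,2)$.

The last $N-n$ channels are auxiliary: their inputs are zero and their outputs are discarded. If $E$ denotes the first $n$ columns of $I_N$, the *visible kernel* is
$$\Phi(\theta)=E^TWE.$$
It is always 1-Lipschitz. The doubling theorem [1, Theorem 3] shows that for $N=2n$ the image of $\Phi$ contains every $n$-channel BCOP kernel, with projectors of any rank.

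### 2.3 Loss Barriers

A *loss* is a continuous real function $L$ on the vector space of visible kernels. We call $\Phi$ **barrier-free** if $\{\theta:L(\Phi(\theta))\le c\}$ is connected or empty for every convex $L$ and every $c$.

A **trap**, or spurious valley [10], is a connected component of a sublevel set that contains no global minimizer of $L\circ\Phi$. A path of non-increasing loss cannot leave a trap. If $\Phi$ is barrier-free, no convex loss has one.

## 3 The Loss Landscape of Orthogonal Convolutions

We first show that doubling leaves traps (Section 3.1) and determine the width that removes all barriers (Section 3.2). We then turn this into a guarantee for local optimization (Section 3.3) and treat the alternating order (Section 3.4).

### 3.1 Traps at Double Width

In 1-D with $N=2n$, the image of $\Phi$ is the convex set of all 1-Lipschitz kernels of size $K$. This known fact follows from Lemma 3 below. Any trap of a convex loss is therefore created by the parameterization.

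**Theorem 1 (Doubling Leaves Traps).** *Consider 1-D kernels of size $K\ge2$ with $N=2n$, and let $q=\lfloor n(K-1)/2\rfloor$.*

*(a) For every norm, there is a nonempty open set of targets $T$ for which $\|\Phi(\theta)-T\|^2$ has minimum zero and has a sublevel set with at least $3^q-2^q$ traps.*

*(b) If $K\ge3$, every 1-Lipschitz target $T$, including the identity, is the minimizer of a positive definite quadratic loss that has a trap.*

At this width the block of $W$ that maps visible inputs to auxiliary outputs is square, and its determinant is a real polynomial. A simple real zero of that polynomial cannot leave the real axis, although reaching the target may require it to. The proof is in Appendix B.

### 3.2 The Exact Number of Channels

For the separable order, set
$$r=n(K_1+1).$$
Let $\mathcal K$ be the set of products $R(w)^TC(z)$, where $R$ and $C$ are isometric, have $n$ columns and any common number of rows, and have degrees less than $K_1$ and $K_2$ respectively.

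This set is compact and convex (Appendix C). It contains the visible kernel of every layer of the form (2), whatever its width and ranks. In 1-D it is the set of all 1-Lipschitz kernels of the given size.

**Theorem 2 (Exact Channel Threshold).** *The separable parameterization is barrier-free if and only if $N\ge r+1$. Moreover:*

*(a) If $N\ge r+1$, then $\Phi(\Theta)=\mathcal K$. For every loss $L$, convex or not, $\Phi$ induces a bijection between the components of $\{L\circ\Phi\le c\}$ and those of $\{F\in\mathcal K:L(F)\le c\}$.*

*(b) If $N<r$, then $\Phi(\Theta)$ is not convex, and some positive definite quadratic loss has a trap.*

Part (a) applies to the loss of a nonlinear network as a function of one layer's kernel. Any barrier that remains is already present in kernel space.

At $N=r$, the proof exhibits a disconnected set of minimizers. Theorem 1 shows that in 1-D there are also traps at this width, once $n(K-1)\ge2$. The proof of Theorem 2 is in Appendix D.

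### 3.3 A Penalty That Removes Spurious Critical Points

Connected sublevel sets still allow flat local minima. To remove them, write $\Phi(\theta)=R(w)^TC(z)$ with
$$R=D_{P_{K_1-1}}(w)\cdots D_{P_1}(w)H^TE,\qquad C=D_{Q_1}(z)\cdots D_{Q_{K_2-1}}(z)E.\tag{3}$$
Define the penalty
$$B(\theta)=-\log\det(\hat U^T\hat U),\qquad \hat U=[R_0\ \cdots\ R_{K_1-1}\ \ C_0]\in\mathbb R^{N\times r}.\tag{4}$$
The columns of $\hat U$ have norm at most 1, so $B\in[0,\infty]$. In 1-D, $B=-\log\det(G_0^TG_0)$, where $G_0$ is the first tap of the visible-to-auxiliary block of $W$.

> **Algorithm 1: Penalized BCOP**
>
> **Input:** a loss $L$ and a weight $\epsilon>0$.
> 1. Take $N=r+1$ channels and projectors of rank $n$.
> 2. Compute $R$, $C$ and $B$ from Equations 3 and 4.
> 3. Minimize $J_\epsilon(\theta)=L(R^TC)+\epsilon B(\theta)$ by a local method.
>
> **Output:** the 1-Lipschitz kernel $R^TC$.

In 1-D, $n=\lfloor N/2\rfloor$, so this is ordinary BCOP with $2n+1$ channels. For $K\times K$ kernels, the low rank keeps the number of effective parameters at about $2n^2K^2$, twice that of an unconstrained kernel.

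A point is *second-order critical* if, along every smooth curve through it, the objective has zero first derivative and nonnegative second derivative.

**Theorem 3 (No Spurious Second-Order Critical Points).** *Use the separable order with $N\ge r+1$ and $\rho=n$. Let $L$ be $C^2$ and $\epsilon>0$. If $\theta$ is a second-order critical point of $J_\epsilon$ on $\{B<\infty\}$, then $F=\Phi(\theta)$ satisfies*
$$\langle\nabla L(F),F'-F\rangle\ge-\epsilon r\qquad\text{for all }F'\in\mathcal K.$$
*If $L$ is convex, then $\theta$ is a global minimizer of $J_\epsilon$, and $L(F)\le\min_{\mathcal K}L+\epsilon r$.*

No genericity or conditioning assumption is made on $L$. The proof is in Appendix C.

If $L$ is convex and analytic, gradient flow for $J_\epsilon$ converges to a global minimizer from almost every initial point. Indeed, the sublevel sets are compact, so trajectories converge by Łojasiewicz's theorem, and the initial points attracted to strict saddles form a null set [22].

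The penalty cannot be dropped, even at much larger widths (Appendix E).

**Theorem 4 (The Penalty Is Needed).** *Consider 1-D kernels with $n,K\ge2$. If $2n\le N\le n+(n-1)K$ and $n\le\rho\le N-n$, then there is a strongly convex quadratic $L$ for which $L\circ\Phi$ has a non-global local minimum.*

### 3.4 The Alternating Order

**Theorem 5 (No Constant Factor Suffices in 2-D).** *Consider Equation 1 with $K\ge2$. If $N\le n\sqrt{2K}$, then $\Phi(\Theta)$ is not convex, and some positive definite quadratic loss has a trap. If $N>2nK^2$, then $\Phi$ is barrier-free.*

The proof is in Appendix F. Theorem 2 gives the exact threshold for $K=2$. For $K\ge3$ we have not closed the gap between the two bounds.

## 4 Related Work

**Orthogonal convolutions and filter banks.** The projector factorization comes from [3, 4], and the degree reduction in Lemma 3 is the classical one for lossless systems [9]. Generalized quantum signal processing [17, 18] uses the complex version of the representation of contractions by $2n$ channels. Local minima have been studied for symmetric quantum signal processing [19] and observed numerically in the bivariate case [20]. Kohn et al. [16] relate spurious minima of unconstrained linear convolutional networks to repeated roots, a mechanism close to that of Theorem 1.

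**Low-rank semidefinite programming.** That a rank-deficient second-order critical point is optimal is the Burer–Monteiro argument [11, 12], which we use in Appendix C. For generic linear costs, rank deficiency follows once $N(N+1)/2$ exceeds the number of constraints [13]. In our 1-D setting this requires $N$ of order $n\sqrt K$. The Gram recursion in Appendix F follows Barnum, Saks and Szegedy [21].

**Sums of squares.** Legat, Yuan and Parrilo [14] proved that fitting a scalar polynomial by a sum of two squares has no spurious second-order critical points. Blekherman, Sinn, Velasco and Zhang [15] showed that the analogue for $n\times n$ matrix polynomials with $n+1$ squares fails. Theorem 4 adapts the idea of their boundary minima to BCOP.

**Spectral factorization.** Our penalty is suggested by the classical maximality of the first tap of a minimum-phase factor (see [23]). Our deformation is suggested by rank-preserving Riccati flows [24].

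**Comparison to our results.** The doubling theorem [1] concerns representation. To our knowledge, no width was previously known to give BCOP connected sublevel sets. Compared with [13], our 1-D width is independent of $K$ and covers every convex loss. Our argument also extends the conclusion of [14] to matrix trigonometric polynomials with $n+1$ squares, at the price of an arbitrarily small penalty (Remark 2).

## 5 Conclusion and Future Work

Doubling the channels of BCOP gives a connected parameterization that still has loss barriers. In 1-D, exactly one more channel removes them, and a small penalty then removes all spurious second-order critical points. In 2-D the required width grows with the kernel size, and we determined it exactly for the separable order.

The exact threshold for the alternating order with $K\ge3$ remains open. Our results give no convergence rate, and we have not tested Algorithm 1 experimentally.

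## Appendix A: Fibers and Isometric Polynomials

### A.1 Two Topological Lemmas

**Lemma 1 (Connected Fibers).** *(a) If a continuous surjection between compact metric spaces has connected fibers, then the preimage of every closed connected set is connected.*

*(b) $\Phi$ is barrier-free if and only if its image is convex and its nonempty fibers are connected.*

*Proof.* (a) Suppose the preimage splits into two disjoint nonempty closed sets. Each fiber lies in one of them, so their images split the original set in the same way.

(b) Sufficiency follows from (a). For necessity, take $c=0$ and let $L$ be the distance to a point of the image, or to a segment joining two such points. The first choice shows that fibers are connected. The second shows that the image meets the segment in a connected set containing both endpoints. ∎

**Lemma 2 (Traps from Segments).** *Let $F^\circ,T\in\Phi(\Theta)$. Suppose that $\Phi^{-1}([F^\circ,T])$ has a nonempty, relatively open and closed subset $A$ disjoint from $\Phi^{-1}(T)$. Then some positive definite quadratic loss with minimizer $T$ has a trap. Such $F^\circ,T,A$ exist whenever $\Phi(\Theta)$ is not convex.*

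*Proof.* Let $\ell$ be the line through $F^\circ$ and $T$, and put
$$L_M(F)=\|F-T\|^2+M\operatorname{dist}(F,\ell)^2.$$
As $M\to\infty$, the compact sets $S_M=\{L_M\circ\Phi\le\|F^\circ-T\|^2\}$ decrease to $S=\Phi^{-1}([F^\circ,2T-F^\circ])$.

Both $A$ and $S\setminus A$ are compact, so they have disjoint open neighborhoods. These cover $S_M$ for large $M$. A component of $S_M$ that meets $A$ then misses $\Phi^{-1}(T)$, and is a trap.

If the image is not convex, choose a segment $[F^\circ,T]$ with endpoints in the image and a point $F'$ outside it. Take $A=\Phi^{-1}([F^\circ,F'])$. ∎

### A.2 From Projectors to Isometric Polynomials

Let $\mathcal V_m$ be the compact set of isometric $N\times n$ polynomials of degree at most $m$. Let $\mathcal V_m^\circ$ be the subset where $\operatorname{rank}V_0=n$. Define
$$\psi_m:SO(N)\times\mathbb P(N,\rho)^m\to\mathcal V_m,\qquad \psi_m(H,P_1,\dots,P_m)=D_{P_1}\cdots D_{P_m}HE.$$

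**Lemma 3 (Degree Reduction).** *If $n\le\rho\le N-n$, then $\psi_m$ is onto and has connected fibers. If moreover $\rho=n$, every smooth curve in $\mathcal V_m^\circ$ lifts locally to a smooth curve through any prescribed preimage of one of its points.*

*Proof.* For $m=0$, the map $H\mapsto HE$ is the usual bundle over the Stiefel manifold, with connected fiber $SO(N-n)$.

Let $m\ge1$ and $V\in\mathcal V_m$. The expression $D_P^{-1}V=(P+z^{-1}(I-P))V$ belongs to $\mathcal V_{m-1}$ exactly when
$$\operatorname{ran}V_0\subseteq\operatorname{ran}P\subseteq(\operatorname{ran}V_m)^\perp.$$
The coefficient of $z^m$ in $V^*V=I$ gives $V_0^TV_m=0$. Both taps have rank at most $n$, so the admissible $P$ form a nonempty Grassmannian. The fiber over $V$ projects onto this connected set, and the fibers of that projection are fibers of $\psi_{m-1}$. Induction and Lemma 1(a) prove the first claim.

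If $\rho=n$ and $V\in\mathcal V_m^\circ$, the only admissible $P$ is the projector onto $\operatorname{ran}V_0$, which depends smoothly on $V$. The first tap of $D_P^{-1}V$ is $V_0+(I-P)V_1$, again of rank $n$. The second claim follows by induction. ∎

In 1-D, $\theta\mapsto WE$ becomes $\psi_{K-1}$ after the projectors are conjugated by $H$. Fejér–Riesz completes any 1-Lipschitz $F$ to an isometric $\binom FG$. So, under the hypothesis of Lemma 3, every such $F$ is a visible kernel.

For the separable order, write $a=K_1-1$ and $b=K_2-1$, and set
$$\mathcal U=\mathcal V_a\times\mathcal V_b,\qquad\phi(R,C)=R(w)^TC(z).$$
Define $\Psi:SO(N)\times\Theta\to\mathcal U$ by $\Psi(O,\theta)=(OR,OC)$, with $R,C$ from Equation 3. Since $OD_PO^T=D_{OPO^T}$, this is $\psi_a\times\psi_b$ up to a diffeomorphism of the domain. Also $\phi(\Psi(O,\theta))=\Phi(\theta)$, and the penalty does not depend on $O$. For $n\le\rho\le N-n$, Lemmas 1 and 3 give two facts.

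- **(F1)** $\Phi$ and $\phi$ have the same image, and $\Phi^{-1}(F)$ is connected if and only if $\phi^{-1}(F)$ is.
- **(F2)** If $\rho=n$, a second-order critical point of $J_\epsilon$ gives a second-order critical point of the same objective on $\{B<\infty\}\subseteq\mathcal V_a^\circ\times\mathcal V_b^\circ$.

**Lemma 4 (Regular Constraints).** *At every $V\in\mathcal V_m^\circ$, the derivative $\Delta\mapsto V^*\Delta+\Delta^*V$ maps the real $N\times n$ polynomials of degree at most $m$ onto the real Laurent polynomials $\Lambda=\Lambda^*$ of degree at most $m$.*

*Proof.* Let $\Lambda=\Lambda^*$ be orthogonal to the image. Then $\langle V\Lambda,\Delta\rangle=0$ for every $\Delta$. Hence $V\Lambda=A_-+A_+$, where $A_-$ has only negative powers and $A_+$ has only powers above $m$.

In $\Lambda=V^*A_-+V^*A_+$, the first term has only negative powers and the second only positive powers. So $\Lambda_0=0$, and the positive part of $\Lambda$ is $\Lambda_+=V^*A_+$. Therefore
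$$\|A_+\|^2=\langle A_+,V\Lambda\rangle=\|\Lambda_+\|^2,\qquad\|A_+-V\Lambda_+\|^2=\|A_+\|^2-\|\Lambda_+\|^2=0.$$
Thus $V\Lambda_+$ has only powers above $m$. If $\Lambda_+$ had a lowest nonzero term $\Lambda_kz^k$, then $V\Lambda_+$ would contain $V_0\Lambda_kz^k\ne0$ with $k\le m$. Hence $\Lambda=0$. ∎

## Appendix B: Doubling Leaves Traps

Let $N=2n$ and $m=K-1$. Write $WE=\binom FG$, so that $F=\Phi(\theta)$ and $G$ is square. Put $g_\theta=\det G$. Then
$$s_F(z):=\det(I-F^*F)(z)=g_\theta(z)\,g_\theta(1/z).$$
Let $D$ be a closed disc with real center and $0\notin D$. On the set of $\theta$ for which $s_F$ has no zero on $\partial D$, the number $\nu_D(\theta)$ of zeros of $g_\theta$ in $D$, counted with multiplicity, is locally constant. Since $g_\theta$ is real,
$$s_F\text{ has no real zero in }D\quad\Longrightarrow\quad\nu_D(\theta)\text{ is even}.\tag{5}$$

*Proof of Theorem 1(a).* **A kernel with double zeros.** Choose distinct $\alpha_1,\dots,\alpha_q\in(0,1)$. Let
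$$p^\eta(z)=\prod_{j=1}^q\big((z-\alpha_j)^2+\eta^2\big),$$
multiplied by $z+\frac12$ if $nm$ is odd. Write $p^\eta=z^{nm}+\sum_{i<n}p_i(z)z^{mi}$ with $\deg p_i<m$. Let $\Gamma^\eta(z)$ be the companion matrix of $t^n+\sum_ip_i(z)t^i$, and set $G^\eta=c(z^mI-\Gamma^\eta)$. Then $\det G^\eta=c^np^\eta$.

Fix $c>0$ so that $G^\eta$ is 1-Lipschitz for all $\eta\in[0,1]$. Fejér–Riesz gives $F^\eta$ with $\binom{F^\eta}{G^\eta}\in\mathcal V_m$. Along a sequence $\eta\downarrow0$, these pairs converge to some $\binom{F^\circ}{G^\circ}\in\mathcal V_m$.

Choose disjoint closed discs $D_j$, centered at $\alpha_j$ and inside the punctured unit disc, in which the only zero of $s_{F^\circ}$ is the double zero $\alpha_j$. By Rouché's theorem there is $\delta>0$ such that, whenever $\|F-F^\circ\|\le2\delta$, the function $s_F$ has exactly two zeros in each $D_j$ and none on its boundary. On the preimage of this ball, $\nu=(\nu_{D_1},\dots,\nu_{D_q})$ is locally constant.

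**Every pattern in $\{0,1,2\}^q$ occurs over $F^\circ$.** The block $G^\circ$ has pattern $(2,\dots,2)$. If $\det G(\alpha_j)=0$, choose a real unit vector $v$ with $v^TG(\alpha_j)=0$, and replace $G$ by
$$\Big(I-vv^T+\frac{1-\alpha_jz}{z-\alpha_j}\,vv^T\Big)G.$$
This classical zero reflection gives a real polynomial of degree at most $m$ with the same $G^*G$. It lowers the $j$th count by one and preserves the others. By Lemma 3, each resulting pair $\binom{F^\circ}{G}$ comes from some $\theta$.

**The target.** Take $T=F^\eta$ with $\eta>0$ small. Then $T$ has Lipschitz constant below 1, $\|T-F^\circ\|<\delta$, and $s_T$ has no real zero in any $D_j$. These are open conditions on $T$, and the first shows that the minimum of the loss is zero.

The sublevel set $\{\|\Phi-T\|\le\delta\}$ contains the fiber over $F^\circ$, and $\nu$ is constant on each of its components. By (5), every global minimizer has $\nu\in\{0,2\}^q$. Each of the other $3^q-2^q$ patterns gives a trap. ∎

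*Proof of Theorem 1(b).* Let $\alpha=\frac12$ and $p=(z-\alpha)^2$. For small $c>0$, choose a real polynomial $f$ of degree at most 2 with $f^*f=1-c^2p^*p$. Put $F^\circ=fe_1e_1^T$ and $F^t=F^\circ+t(T-F^\circ)$.

At $z=\alpha$ we have $I-F^{\circ*}F^\circ=\operatorname{diag}(0,1,\dots,1)$. Hence
$$\partial_t s_{F^t}(\alpha)\big|_{t=0}=2-T_{11}(1/\alpha)f(\alpha)-f(1/\alpha)T_{11}(\alpha).$$
Replacing $f$ by $-f$ if necessary makes this at least 2. Choose a small disc $D$ around $\alpha$ such that this derivative is at least 1 on $D\cap\mathbb R$. Since $s_{F^\circ}=c^2p^*p\ge0$ on $D\cap\mathbb R$, the function $s_{F^t}$ has no real zero in $D$ for small $t>0$.

The block $G=\operatorname{diag}(c(z-\alpha)(1-\alpha z),1,\dots,1)$ completes $F^\circ$ and has $\nu_D=1$. By (5), the nonempty set $\{\theta\in\Phi^{-1}(F^\circ):\nu_D(\theta)=1\}$ is open and closed in $\Phi^{-1}([F^\circ,T])$. The nonzero derivative shows that $F^\circ\ne T$, so Lemma 2 applies. ∎

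**Remark 1.** The penalty does not rescue $N=2n$. In part (a), consider the compact piece of the sublevel set with a given pattern outside $\{0,2\}^q$. The loss is bounded away from zero on it, equals $\delta^2$ on its boundary, and is smaller on a nonempty open subset. The penalty is nonnegative, and it is finite on a dense set because $\det G_0$ is a nonzero analytic function of $\theta$. So $J_\epsilon$ has a local minimum in this piece for every small $\epsilon$.

## Appendix C: Critical Points of the Penalized Objective

Identify $(R,C)$ with the matrix $U=[R_0\cdots R_a\ C_0\cdots C_b]$, and let $X=U^TU$. The conditions $R^*R=C^*C=I$ are linear equations $\mathcal A(X)=\beta$, and they fix $\operatorname{Tr}X$. Hence
$$\mathcal S=\{X\succeq0:\mathcal A(X)=\beta\}$$
is compact and convex.

The taps $R_i^TC_k$ of the visible kernel are blocks of $X$. Denote this linear map by $\pi$. Then $\mathcal K=\pi(\mathcal S)$ is compact and convex.

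Let $\hat X$ be the leading $r\times r$ block of $X$. The objective is
$$J(X)=L(\pi X)-\epsilon\log\det\hat X.$$
By Lemma 4, $\mathcal M=\{U\in\mathcal U:\det\hat X>0\}$ is a manifold defined by regular constraints.

**Lemma 5 (Critical Points Have Minimal Rank).** *Every first-order critical point of $J(U^TU)$ on $\mathcal M$ has rank $r$.*

*Proof.* The columns of $R_0,\dots,R_a$ are independent. Let $\Pi$ project onto their orthogonal complement, and put $G=\Pi C$ and $M=G_0^TG_0$. Then $\det\hat X$ equals $\det M$ times a factor that depends only on $R$. In particular, $G_0$ has rank $n$.

Fix $\zeta$ on the unit circle. Let $u\in\mathbb C^N$ satisfy $\Pi u=u$ and $u^\dagger G(\zeta)=0$, where $\dagger$ is the conjugate transpose. Define
$$\Delta(z)=\frac{\zeta+z}{\zeta-z}\;uu^\dagger G(z).\tag{6}$$
The pole cancels, so $\Delta$ is a polynomial of degree at most $b$.

On the unit circle the scalar factor in (6) is purely imaginary. Since $u^\dagger C=u^\dagger G$, the matrix
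$$C(z)^\dagger\Delta(z)=\frac{\zeta+z}{\zeta-z}\,(u^\dagger G(z))^\dagger(u^\dagger G(z))$$
is skew-Hermitian there. Let $\dot C$ be the polynomial whose coefficients are the real parts of those of $\Delta$. Taking real parts of coefficients gives $C^*\dot C+\dot C^*C=0$. So $(0,\dot C)$ is tangent to $\mathcal M$.

Since $R^T\dot C=0$, the visible kernel has zero derivative in this direction. Since $\Delta(0)=uu^\dagger G_0$, the derivative of $J$ is
$$-2\epsilon\operatorname{Re}\operatorname{Tr}(M^{-1}G_0^Tuu^\dagger G_0)=-2\epsilon\,\|u^\dagger G_0M^{-1/2}\|^2.$$
At a critical point this forces $u^\dagger G_0=0$.

This holds for every admissible $u$, so $\operatorname{ran}G_0\subseteq\operatorname{ran}G(\zeta)$ over $\mathbb C$. The left side has dimension $n$ and the right side has dimension at most $n$, so they are equal. As $\zeta$ was arbitrary, the columns of every coefficient of $G$ lie in $\operatorname{ran}G_0$. Thus $\operatorname{rank}U=n(a+1)+n=r$. ∎

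**Lemma 6 (The Idle Channel).** *If $N>r$ and $U$ is second-order critical on $\mathcal M$, then $\langle\nabla J(X),X'-X\rangle\ge0$ for every $X'\in\mathcal S$.*

*Proof.* Regularity of the constraints gives a multiplier $\lambda$ such that $Z=\nabla J(X)-\mathcal A^T(\lambda)$ satisfies $UZ=0$. For a tangent vector $\dot U$, put $\dot X=U^T\dot U+\dot U^TU$. The second-order condition is
$$\nabla^2J(X)[\dot X,\dot X]+2\langle Z,\dot U^T\dot U\rangle\ge0.$$
By Lemma 5 there is a unit vector $v$ with $v^TU=0$. For any $h$, the direction $\dot U=vh^T$ has $\dot X=0$, so it is tangent and gives $h^TZh\ge0$. Therefore $Z\succeq0$, and
$$\langle\nabla J(X),X'-X\rangle=\langle Z,X'\rangle-\langle Z,X\rangle=\langle Z,X'\rangle\ge0.\qquad∎$$

*Proof of Theorem 3.* Let $F'=\pi X'$ with $X'\in\mathcal S$. By (F2) and Lemma 6,
$$0\le\langle\nabla L(F),F'-F\rangle+\epsilon\big(r-\operatorname{Tr}(\hat X^{-1}\hat X')\big)\le\langle\nabla L(F),F'-F\rangle+\epsilon r.$$
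If $L$ is convex, this gives $L(F')\ge L(F)-\epsilon r$. The function $J$ is then convex as well, so Lemma 6 shows that $X$ minimizes it on $\mathcal S$. ∎

**Remark 2 (Matrix Sums of Squares).** Let $\ell$ be convex and $C^2$, and let $G$ range over real $(n+1)\times n$ polynomials of degree at most $m$ with $\operatorname{rank}G_0=n$. Every second-order critical point of $\ell(G^*G)-\epsilon\log\det(G_0^TG_0)$ is a global minimizer. Indeed, the real part of (6) fixes $G^*G$ to first order, so the proofs of Lemmas 5 and 6 apply with $\Pi=I$ and no constraints.

## Appendix D: The Exact Channel Threshold

### D.1 Sufficiency

Let $N>r$. The set $\mathcal M$ is nonempty: take $R=(a+1)^{-1/2}\sum_{i=0}^aw^iE_i$ and $C=E_{a+1}$, where the $E_i$ are disjoint blocks of $n$ coordinate vectors. Hence $\det\hat X$, pulled back by the surjection $\Psi$, is a nonzero analytic function on a connected manifold. It follows that $\mathcal M$ is dense in $\mathcal U$.

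Setting $J=+\infty$ where $\hat X$ is singular makes $J$ lower semicontinuous on $\mathcal S$ and on $\mathcal U$.

**Lemma 7 (Connected Minimizers).** *If $L$ is convex and $C^2$, then $J$ has a unique minimizer on $\mathcal S$, and it has rank $r$. The local minimizers on $\mathcal M$ are exactly its factorizations $U^TU$, and they form a nonempty connected set.*

*Proof.* A minimizer exists by compactness. Factoring any minimizer with sufficiently many rows and applying Lemma 5 shows that it has rank $r$.

Let $X$ and $X'$ be minimizers. Their midpoint is also a minimizer and so has rank $r$, which forces $\ker X=\ker X'$. Strict convexity of $-\log\det$ gives $\hat X=\hat X'$. As $\hat X$ is invertible, the common kernel is complementary to the first $r$ coordinates. Hence $X=X'$.

By Lemma 6, the local minimizers on $\mathcal M$ are the matrices $U$ with $U^TU=X$. They form a Stiefel manifold of $r$-frames in $\mathbb R^N$, which is connected because $N>r$. ∎

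*Proof of Theorem 2(a).* Fix $T\in\mathcal K$ and take $L(F)=\|F-T\|^2$. As in the proof of Theorem 3, the minimizers on $\mathcal M$ have $L\le\epsilon r$. Letting $\epsilon\to0$ and using compactness gives $T\in\phi(\mathcal U)$.

Suppose that $\phi^{-1}(T)$ splits into two disjoint nonempty compact sets. Choose open neighborhoods $O_1,O_2\subset\mathcal U$ of them with disjoint closures. There is $c>0$ such that $L\circ\phi\ge c$ outside $O_1\cup O_2$. Since $B\ge0$, also $J\ge c$ there.

By density of $\mathcal M$, for small $\epsilon$ each $O_i$ contains a point with $J<c$. The minimum of $J$ over $\overline{O_i}$ is therefore attained in $O_i\cap\mathcal M$, at a local minimizer. The connected set in Lemma 7 thus meets both $O_1$ and $O_2$. It also lies in their union, since $J<c$ on it. This is a contradiction.

By (F1), $\Phi$ maps onto $\mathcal K$ with connected fibers. Lemma 1 shows that it is barrier-free and gives the bijection of components. ∎

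### D.2 Necessity

**The case $N<2n$.** The subspaces $\operatorname{ran}E$ and $\operatorname{ran}HE$ intersect nontrivially. So every visible kernel has $\|F(1,1)\|_2=\|E^THE\|_2=1$. The Haar average of $H$ over $SO(N)$ is zero, so a compact convex image would contain a kernel with $F(1,1)=0$. The image is therefore not convex. This argument does not depend on the order of the factors.

For $N\ge2n$ we use a kernel that forces the rank of its factors.

**Lemma 8 (A Rigid Kernel).** *There are a kernel $F^\sharp$ in the convex hull of $\phi(\mathcal U)$ and a matrix $Y$ with $r$ columns such that $UY$ has rank $r$ for every $U\in\phi^{-1}(F^\sharp)$.*

*Proof.* If $a=0$, take $F^\sharp=0$, the average of $\pm I$. Then $UY=[R\ \ C(1)]$ has $2n$ orthonormal columns.

If $a\ge1$, take
$$F^\sharp(w,z)=\frac1a\Big[\frac{(1+w^a)(1+z^a)}4+\sum_{j=1}^{a-1}w^jz^j\Big]I_n.$$
This is a convex combination of the kernels $w^iz^kI=\phi(w^iE,z^kE)$ with $i,k\le a\le b$.

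Suppose that $R^TC=F^\sharp$. If $\omega^a=1$, then $R(\omega)^\dagger C(\omega)=F^\sharp(\bar\omega,\omega)=I$. Both $R(\omega)$ and $C(\omega)$ are isometries, so they are equal. Hence
$$R(w)^TR(\omega)=F^\sharp(w,\omega)=\frac1a\Big[\frac{1+w^a}2+\sum_{j=1}^{a-1}w^j\omega^j\Big]I.\tag{7}$$

Expand
$$R(w)=\frac{1+w^a}2A_0+\sum_{j=1}^{a-1}w^jA_j+\frac{1-w^a}2A_a,$$
so that $R(\omega)=\sum_{j<a}\omega^jA_j$. In (7), compare coefficients in this basis and discrete Fourier coefficients in $\omega$. This gives $A_i^TA_j=\delta_{ij}I/a$ for all $i\le a$ and $j<a$. The constant coefficient of $R^*R=I$ then gives $A_a^TA_a=I/a$. Thus $\sqrt a\,[A_0\cdots A_a]$ has $n(a+1)$ orthonormal columns.

Comparing coefficients in $R^TC=F^\sharp$ gives
$$A_0^TC=\frac{1+z^a}{2a}I,\qquad A_j^TC=\frac{z^j}aI\quad(0<j<a),\qquad A_a^TC=0.$$
Let $G$ be the component of $C$ orthogonal to the columns of all the $A_j$. On the unit circle,
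$$G^*G=\Big(1-\frac{|1+z^a|^2}{4a}-\frac{a-1}a\Big)I=\frac{|1-z^a|^2}{4a}I.$$
So $G(1)=0$, and the derivative satisfies $G'(1)^TG'(1)=\frac a4I$. Therefore $UY=[A_0\cdots A_a\ \ C'(1)]$ has rank $r$. ∎

*Proof of Theorem 2, concluded.* If $2n\le N<r$, the fiber over $F^\sharp$ is empty, so the image is not convex. Together with the case $N<2n$ and Lemma 2, this proves part (b).

Let $N=r$. If the fiber over $F^\sharp$ is empty, the image is again not convex. Otherwise $\det(UY)$ is continuous and nonzero on that fiber. Negating the first row of $U$ preserves the fiber and reverses the sign of this determinant, so the fiber is disconnected. In either case, (F1) and Lemma 1(b) show that $\Phi$ is not barrier-free. ∎

## Appendix E: Local Minima without the Penalty

*Proof of Theorem 4.* Let $m=K-1$. We first build an isometric $(N-n)\times(n-1)$ polynomial $\Gamma$ whose rows are linearly independent over $\mathbb R$. Divide the rows among the columns so that each column receives between 1 and $K$ of them. In a column with $k$ rows, place $1,z,\dots,z^{k-1}$, each divided by $\sqrt k$, and put zeros elsewhere.

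Put $F^\circ=e_ne_n^T$ and $G^\circ=[\Gamma\ \ 0]$. By Lemma 3, some $\theta^\circ$ has $WE=\binom{F^\circ}{G^\circ}$.

On real vector polynomials $h$ of degree at most $m$, consider
$$Q_\Gamma(h)=\sum_{\omega^m=1}|h(\omega)|^2+\|\Gamma^*h\|^2.$$
If this vanishes, then $h=(1-z^m)v$ for a constant vector $v$ with $v^T\Gamma=0$, and so $v=0$. Thus $Q_\Gamma$ is positive definite. Choose $\kappa>0$ such that $Q_{\tilde\Gamma}(h)\ge\kappa\|h\|^2$ for all $h$ and all $\tilde\Gamma$ near $\Gamma$.

Let $f=Fe_n$ denote the last column of $F$, and define
$$L(F)=\sum_{\omega^m=1}\big(1-|f(\omega)|^2\big)-\kappa\big(1-\|f\|^2\big)+M\|F-F^\circ\|^2,$$
with $M\ge1$ large enough to make $L$ strongly convex.

For $\theta$ near $\theta^\circ$, write $F=[\tilde F\ \ f]$ and $G=[\tilde\Gamma\ \ h]$. On the unit circle, isometry gives $1-|f|^2=|h|^2$ and $\tilde\Gamma^*h=-\tilde F^*f$. Since $|f|\le1$ there, $\|\tilde\Gamma^*h\|\le\|\tilde F\|\le\|F-F^\circ\|$. Hence
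$$L(F)\ge Q_{\tilde\Gamma}(h)-\kappa\|h\|^2\ge0=L(F^\circ),$$
and $\theta^\circ$ is a local minimum.

For $0<t<1$, the kernel $(1-t+tz^m)F^\circ$ is 1-Lipschitz and is therefore represented. Its loss is $-2\kappa t(1-t)+2Mt^2$, which is negative for small $t$. ∎

## Appendix F: Bounds for the Alternating Order

*Proof of Theorem 5.* **Lower bound.** Suppose that $\Phi(\Theta)$ is convex. By Appendix D.2, $N\ge2n$. Each projector can then be chosen either to fix or to annihilate $E$. So the image contains $w^iz^kO$ for all $0\le i,k<K$ and $O\in O(n)$. These kernels span the whole kernel space and are closed under negation. The convex image therefore has an interior point in dimension $n^2K^2$.

The map $\Phi$ depends on $H$ only through $E^TH$. It thus factors through a manifold of dimension less than
$$2(K-1)\frac{N^2}4+nN\le\frac{KN^2}2.$$
Sard's theorem gives $N>n\sqrt{2K}$. At every width $N\le n\sqrt{2K}$ the image is therefore not convex, and Lemma 2 supplies a trap.

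**Upper bound.** Put $s=nK^2$ and let $N>2s$. Identify a polynomial with $n$ columns with the matrix of its taps, padded with zeros to $s$ columns.

Number the $\tau=2(K-1)$ projectors in the order in which they act. The successive states are $V^0=E$ and
$$V^t=P_tV^{t-1}+(I-P_t)V^{t-1}S_t,$$
where $S_t$ is the appropriate shift of the taps. Set $X_t=(V^{t-1})^TP_tV^{t-1}$. The Gram matrices $\Gamma_t=(V^t)^TV^t$ are affine functions of the $X_t$, because
$$\Gamma_t=X_t+S_t^T(\Gamma_{t-1}-X_t)S_t.$$
So $\theta\mapsto(X_1,\dots,X_\tau,F)$ maps into the convex set $\mathcal S'$ defined by $0\preceq X_t\preceq\Gamma_{t-1}$ and $F^TF\preceq\Gamma_\tau$. We show that it is onto with connected fibers, choosing one factor at a time.

*Choosing a projector.* Given $V$ and $0\preceq X\preceq V^TV$, let $\tilde V$ be $X^{1/2}$ padded to $\rho$ rows, stacked on $(V^TV-X)^{1/2}$ padded to $N-\rho>s$ rows. Let $\tilde P=\operatorname{diag}(I_\rho,0)$.

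Matrices with equal Gram matrices differ by an isometry. Hence $P\in\mathbb P(N,\rho)$ satisfies $V^TPV=X$ exactly when $P=O\tilde PO^T$ for an orthogonal $O$ with $O\tilde V=V$. The last row of $\tilde V$ is zero, so we may require $\det O=1$. These $O$ form a nonempty coset of $SO(N-\operatorname{rank}V)$, so the admissible $P$ form a nonempty connected set.

*Choosing $H$.* Given $F^TF\preceq V^TV$, let $\tilde V$ be $F$ stacked on $(V^TV-F^TF)^{1/2}$ padded to $N-n>s$ rows. By the same reasoning, the solutions $H\in SO(N)$ of $E^THV=F$ are the products $\operatorname{diag}(I_n,O)H_0$ with $O\in SO(N-n)$, $H_0\in SO(N)$ and $H_0V=\tilde V$. They also form a nonempty connected set.

Repeated use of Lemma 1(a) shows that $\Theta\to\mathcal S'$ is onto with connected fibers. The linear projection of $\mathcal S'$ onto $F$ has convex image and convex fibers. By Lemma 1, $\Phi$ is barrier-free. ∎
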